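# Counting Mistakes First: A Shorter Proof of the ALICE Bound in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spencer et al. (2021) showed that an imitation learner can avoid compounding error without querying its expert, by reweighting cached demonstrations toward the states it visits itself. Their main guarantee is $J(\hat\pi)\le J(\pi^*)+Tu(\epsilon+\gamma)$. We prove it from the definitions in two displayed lines. The original argument reweights the expert's advantage function, which can have either sign. We reweight the probability of a mistake, which lies in $[0,1]$. One pointwise inequality then replaces both the importance-sampling identity and the estimate of the remainder, and coverage need not be assumed. We give similarly short proofs of the paper's two moment-matching guarantees. Two hypotheses of the printed theorem need interpretation, and we show by two-state examples that the readings we exclude are false.

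## 1 Introduction

A policy trained on an expert's trajectories is tested on its own. Consider a car that has learned to brake whenever it is already braking. The rule fits the demonstrations well, but one needless touch of the brake leaves the car stopped for good. In this way a training error of $\epsilon$ can cost order $T^2\epsilon$ over $T$ steps (Ross & Bagnell, 2010). If the expert labels the learner's own states, and no single mistake costs more than $u$, the excess cost is at most $Tu\epsilon$ (Ross et al., 2011).

Spencer et al. (2021) obtain this rate with no new labels. Their algorithm, ALICE-Cov, uses a simulator to estimate the learner-to-expert density ratio and applies importance weighting (Shimodaira, 2000) to the demonstrations. Their main result, Theorem 4, bounds the excess cost by $Tu(\epsilon+\gamma)$, where $\gamma$ measures the error of the estimate. The proof invokes the Performance Difference Lemma (Kakade & Langford, 2002), moves the expected advantage to the expert's distribution, splits the ratio into an estimate and a remainder, and bounds each part.

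Our observation is that the weights need only control the probability of one event: *the learner and the expert disagree*. Learner mass that the weighted demonstrations account for contributes at most $\epsilon$ to this probability. The remaining mass is at most $\gamma$. Each disagreement costs at most $u$.

This note contributes:

1. A self-contained two-line proof of the ALICE-Cov bound, with the same constants.
2. Short proofs of the other two ALICE bounds. The one for FAIL needs no telescoping sum.
3. Two examples that settle how the hypotheses must be read.

## 2 Preliminaries: The Reweighting Problem

We use the setting of Spencer et al., including their infinite-data limit. A Markov decision process has horizon $T$, transition kernel $P$, a fixed initial distribution, and state cost $C(s)\in[0,1]$. The expected total cost of a policy $\pi$ is $J(\pi)$. The learner $\hat\pi$ and the expert $\pi^*$ may be randomized and time-dependent, and the expert need not be optimal.

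Let $p_t$ and $p_t^*$ be the densities of the learner's and the expert's state at time $t$. They are taken with respect to a common measure, for instance the sum of the two laws, and $\int$ denotes integration against that measure. For discrete states it is a sum. We write $x_+=\max(x,0)$, and the tolerances $\epsilon,\gamma$ are nonnegative.

The expert's costs-to-go are defined by $V_{T+1}=0$ and

$$
Q_t(s,a)=C(s)+\mathbb E_{s'\sim P(s,a)}V_{t+1}(s'),\qquad V_t(s)=\mathbb E_{b\sim\pi_t^*(s)}Q_t(s,b). \tag{1}
$$

The *disadvantage is bounded by $u$* if

$$
Q_t(s,a)-Q_t(s,b)\le u \tag{2}
$$

for all $t,s,a$ and every action $b$ that the expert may take at $s$ at time $t$. For a deterministic expert this is exactly the condition $A^{\pi^*}\le u$. Taking $a=b$ shows that $u\ge0$.

The classification loss $\ell^{\rm cs}$ is the 0-1 loss or any upper bound on it, so $\ell^{\rm cs}(\hat\pi_t(s),b)\ge\Pr_{a\sim\hat\pi_t(s)}(a\ne b)$. Put

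$$
L_t(s)=\mathbb E_{b\sim\pi^*_t(s)}\,\ell^{\rm cs}(\hat\pi_t(s),b).
$$

The benchmark is the guarantee for an interactive expert. We state it for comparison and do not use it.

**Theorem 1** (Ross et al., 2011, Theorem 2.2). *For a deterministic expert, if (2) holds and $\frac1T\sum_t\int p_tL_t\le\epsilon$, then $J(\hat\pi)\le J(\pi^*)+Tu\epsilon$.*

Cached demonstrations come from $p_t^*$ rather than $p_t$. ALICE multiplies them by weights $w_t(s)\ge0$ intended to approximate the ratio $r_t=p_t/p_t^*$.

**Problem 1.** *How directly can a bound on the weighted loss $\int w_tp_t^*L_t$ be turned into a bound on $J(\hat\pi)-J(\pi^*)$?*

## 3 Ambiguities in Ratio Error and Disadvantage

Before answering, we fix what has to be proved.

**Ratio error.** Equation (5) of Spencer et al. defines the loss with the exact ratio $r_t$, while their proof uses the loss weighted by an estimate $\hat r_t$. We cover both by allowing arbitrary weights.

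**Definition 3.1** (Shortfall). The shortfall of the weights $w_t$ is

$$
\delta_t=\int(p_t-w_tp_t^*)_+ .
$$

For constant weights at least $1$, this is the familiar hockey-stick divergence (see Sason & Verdú, 2016). Whenever the ratio $r_t$ exists,

$$
\delta_t=\mathbb E_{p_t^*}(r_t-w_t)_+\le\mathbb E_{p_t^*}|r_t-w_t| .
$$

Our hypothesis $\delta_t\le\gamma$ therefore holds in both cases:

- **Exact weights**, as in the printed statement. Here $\delta_t=0$, whatever is assumed about $\hat r_t$.
- **Estimated weights**, as in the printed proof, with $\mathbb E_{p_t^*}|\hat r_t-r_t|\le\gamma$.

The printed condition on $\hat r_t$ has no absolute value. With estimated weights, that signed condition is insufficient. Plain behavior cloning, $\hat r_t\equiv1$, satisfies it with $\gamma=0$ and can violate the conclusion (Appendix A.4, Example 1).

**Disadvantage.** Spencer et al. write $A^{\pi^*}(s,a)=Q(s,a)-Q(s,\pi^*(s))$. When the expert is randomized, condition (2) reads $\pi^*(s)$ as the action it draws. If one instead averages over that action, the bound fails for the 0-1 loss even with exact weights (Appendix A.4, Example 2). The two readings agree for deterministic experts.

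## 4 Approach

Each result below holds for every policy that meets the stated loss bound. In particular, it holds for the policies that ALICE produces by forward training.

### Loss 1 (ALICE-Cov): Count mistakes

**Theorem 2** (ALICE-Cov; Theorem 4 of Spencer et al.). *Suppose that (2) holds and that, for every $t$, the weights $w_t\ge0$ satisfy $\int w_tp_t^*L_t\le\epsilon$ and $\delta_t\le\gamma$. Then*

$$
J(\hat\pi)\le J(\pi^*)+Tu(\epsilon+\gamma).
$$

*Proof.* See Appendix A.1.

The density ratio need not be bounded, or even exist. Learner mass on states that the expert never visits simply counts toward $\delta_t$.

**Corollary 4.1** (Behavior cloning). *If (2) holds, and $p_t\le Kp_t^*$ and $\int p_t^*L_t\le\epsilon$ for all $t$, then $J(\hat\pi)\le J(\pi^*)+TuK\epsilon$.*

*Proof.* The weights $w_t\equiv K$ have no shortfall and give weighted loss at most $K\epsilon$. ∎

### Loss 2 (FAIL): Compare the costs directly

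The other two losses are integral probability metrics over classes $\mathcal F_t$ of bounded functions of the state. As in Sun et al. (2019), from whom Spencer et al. take this loss, $\mathcal F_t$ contains $V_t$ and is closed under negation.

Let $P_t^\pi f(s)$ be the expectation of $f$ at the next state when $\pi$ acts at state $s$ and time $t$. The inherent Bellman error is

$$
\epsilon_{\rm be}=\max_t\ \sup_{g\in\mathcal F_{t+1}}\ \inf_{f\in\mathcal F_t}\ \|f-P_t^{\pi^*}g\|_\infty .
$$

**Theorem 3** (FAIL; Theorem 5 of Spencer et al.). *If $\sup_{f\in\mathcal F_{t+1}}\int(p_{t+1}-p^*_{t+1})f\le\epsilon$ for $1\le t<T$, then*

$$
J(\hat\pi)\le J(\pi^*)+2T(\epsilon+\epsilon_{\rm be}).
$$

*Proof.* See Appendix A.2.

The original statement also assumes one-step recoverability. That assumption serves to make a small loss attainable, and is not needed once the loss bound is given.

### Loss 3 (ALICE-Cov-Fail): Reweight the cost of a mistake

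The last loss replaces $L_t$ by the next-state discrepancy

$$
M_t(s)=\sup_{f\in\mathcal F_{t+1}}\big(P_t^{\hat\pi}f(s)-P_t^{\pi^*}f(s)\big).
$$

Taking the supremum separately for each demonstrated action can only increase this loss, so that variant is covered too.

**Theorem 4** (ALICE-Cov-Fail; Theorem 6 of Spencer et al.). *Suppose that $Q_t(s,a)-V_t(s)\le u$ for all $t,s,a$, which is implied by (2). If $\int w_tp_t^*M_t\le\epsilon$ and $\delta_t\le\gamma$ for every $t$, then*

$$
J(\hat\pi)\le J(\pi^*)+T(\epsilon+u\gamma).
$$

*Proof.* See Appendix A.3.

## 5 Comparison with Earlier Proofs

The only earlier proof of the ALICE-Cov bound that we know is the original one. Its steps compare with ours as follows.

| Task | Spencer et al., Appendix A.2 | This note |
|---|---|---|
| Pass to the expert's states | Importance-sampling identity, which needs coverage | $p\le q+(p-q)_+$ |
| Handle inexact weights | Split the ratio, then bound a product of two signed functions | The same inequality |
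| Bring in $u$ | Once for each of the two parts | Once |
| Accumulate over time | Cite the Performance Difference Lemma | Sum a one-step inequality obtained from (1) |

The remainder estimate that we remove is also where the original argument has a gap. It uses $\mathbb E[(r-\hat r)A]\le u\,\mathbb E[r-\hat r]$, which can fail when $r-\hat r$ changes sign. Repairing it with absolute values calls for the two-sided bound $|A|\le u$, which the theorem does not assume. Reweighting a probability avoids the issue.

The ingredients we keep are classical. Charging $u$ per mistake comes from Ross & Bagnell (2010) and Ross et al. (2011). Our sum over time is the telescoping that underlies their argument and the lemma of Kakade & Langford. Bounding target error by source error plus an $L^1$ distance is standard in domain adaptation (Ben-David et al., 2010), and our first display is a one-sided, weighted form of that bound. Karpoora Sundara Pandian & Baheri (2025) use a two-sided form, with a bounded loss, for weighted cloning from corrupted data. The simplification lies in the order of the steps. As the original proof is already short, the gain is mainly in steps and assumptions.

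For FAIL the change is larger. Both Sun et al. and Spencer et al. pass through the Performance Difference Lemma, and Spencer et al. then relate each advantage to distributions at two consecutive times. We note instead that their assumptions place the cost itself within $\epsilon_{\rm be}$ of a difference of two test functions. The bound becomes an instance of reward moment matching (Abbeel & Ng, 2004; Swamy et al., 2021). Writing a cost as a function minus its Bellman backup is a known device, used for example by Kostrikov et al. (2020).

## 6 Discussion

The ALICE-Cov guarantee separates into two facts: the weights control how often the learner errs, and the disadvantage controls what an error costs. The separation shows that only underweighting has to be charged to $\gamma$, since overweighting is already paid for in the training loss.

Like the original theorems, these results are reductions. They do not say when a policy class attains a small weighted loss, or how many samples are needed to find weights with small shortfall.

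## References

Abbeel, P. and Ng, A. Y. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., and Vaughan, J. W. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Karpoora Sundara Pandian, S. and Baheri, A. Density-ratio weighted behavioral cloning: Learning control policies from corrupted datasets. arXiv:2510.01479, 2025.

Kostrikov, I., Nachum, O., and Tompson, J. Imitation learning via off-policy distribution matching. *ICLR*, 2020.

Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.

Ross, S., Gordon, G. J., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

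Sason, I. and Verdú, S. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62(11), 2016.

Shimodaira, H. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

Spencer, J., Choudhury, S., Venkatraman, A., Ziebart, B., and Bagnell, J. A. Feedback in imitation learning: The three regimes of covariate shift. arXiv:2102.02872, 2021.

Sun, W., Vemula, A., Boots, B., and Bagnell, J. A. Provably efficient imitation learning from observation alone. *ICML*, 2019.

Swamy, G., Choudhury, S., Bagnell, J. A., and Wu, Z. S. Of moments and matching: A game-theoretic framework for closing the imitation gap. *ICML*, 2021.

## A Appendix

### A.1 Proof of Theorem 2 (ALICE-Cov)

Run the learner, obtaining states $s_t$ and actions $a_t$. At each step, independently draw an expert action $b_t\sim\pi_t^*(s_t)$, which is not executed.

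Let $m_t(s)=\Pr(a_t\ne b_t\mid s_t=s)$. Since $0\le m_t\le\min(L_t,1)$ and $p_t\le w_tp_t^*+(p_t-w_tp_t^*)_+$,

$$
\Pr(a_t\ne b_t)=\int p_tm_t\ \le\ \int w_tp_t^*L_t+\int(p_t-w_tp_t^*)_+\ \le\ \epsilon+\gamma. \tag{3}
$$

Let $v_t=\mathbb E\,V_t(s_t)=\mathbb E\,Q_t(s_t,b_t)$, so that $v_1=J(\pi^*)$, and let $v_{T+1}=0$. By (1) and then (2),

$$
\mathbb E\,C(s_t)+v_{t+1}=\mathbb E\,Q_t(s_t,a_t)\ \le\ v_t+u\Pr(a_t\ne b_t). \tag{4}
$$

Summing (4) over $t=1,\dots,T$ and applying (3) gives $J(\hat\pi)\le J(\pi^*)+Tu(\epsilon+\gamma)$. ∎

### A.2 Proof of Theorem 3 (FAIL)

Write $\Delta_t(f)=\int(p_t-p_t^*)f$, so that $J(\hat\pi)-J(\pi^*)=\sum_{t=1}^T\Delta_t(C)$. We have $|\Delta_t(f)|\le\epsilon$ for all $f\in\mathcal F_t$. For $t\ge2$ this is the loss bound together with closure under negation, and for $t=1$ it holds because $p_1=p_1^*$.

By (1), $C=V_t-P_t^{\pi^*}V_{t+1}$. Hence, for every $f\in\mathcal F_t$,

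$$
\Delta_t(C)=\Delta_t(V_t)-\Delta_t(f)+\Delta_t\big(f-P_t^{\pi^*}V_{t+1}\big)\ \le\ 2\epsilon+2\|f-P_t^{\pi^*}V_{t+1}\|_\infty .
$$

For $t<T$, taking the infimum over $f$ gives $\Delta_t(C)\le2(\epsilon+\epsilon_{\rm be})$. For $t=T$ we have $C=V_T$, so $\Delta_T(C)\le\epsilon$. Sum over $t$. ∎

### A.3 Proof of Theorem 4 (ALICE-Cov-Fail)

Let

$$
g_t(s)=\mathbb E_{a\sim\hat\pi_t(s)}Q_t(s,a)-V_t(s)=P_t^{\hat\pi}V_{t+1}(s)-P_t^{\pi^*}V_{t+1}(s).
$$

Then $g_t\le u$ by hypothesis, and $g_t\le M_t$ because $V_{t+1}\in\mathcal F_{t+1}$. Closure under negation gives $M_t\ge0$. Averaging the hypothesis over the expert's action gives $u\ge0$. Thus $0\le(g_t)_+\le\min(M_t,u)$.

With $v_t$ as in Appendix A.1, the equality in (4) and the pointwise bound on $p_t$ used in (3) give

$$
\mathbb E\,C(s_t)+v_{t+1}-v_t=\int p_tg_t\ \le\ \int p_t(g_t)_+\ \le\ \int w_tp_t^*M_t+u\delta_t\ \le\ \epsilon+u\gamma .
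$$

Sum over $t$. ∎

### A.4 Why the Readings Matter: Two Examples

In both examples the states and actions are $\{0,1\}$, the cost is $C(s)=s$, and the initial state is uniform. The policy class contains only the learner described, so ALICE returns it. The expert's state is uniform at every time, so the density ratio is at most $2$.

**Example 1 (signed ratio error).** Action $0$ leads to a uniformly random state, and action $1$ leads to state $1$. The expert always plays $0$. The learner plays $a=s$, so once it reaches state $1$ it stays there.

For $t<T$ we have $V_{t+1}(1)-V_{t+1}(0)=1$. Hence $Q_t(s,1)-Q_t(s,0)=\frac12$, and (2) holds with $u=\frac12$. Since $p_t(1)=1-2^{-t}$,

$$
J(\hat\pi)-J(\pi^*)=\frac T2-1+2^{-T}.
$$

The weights $w_t\equiv1$ give 0-1 loss $\epsilon=\frac12$ and signed error $\mathbb E_{p_t^*}[w_t-r_t]=0$. The signed reading would bound the gap by $T/4$, which is false for $T\ge4$.

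The shortfall is $\delta_t=\frac12-2^{-t}$. Theorem 2 with $\gamma=\frac12$ therefore gives $T/2$, which is within $1$ of the true gap.

**Example 2 (averaged disadvantage).** The next state equals the action. The expert tosses a fair coin and the learner always plays $1$, so the gap is $(T-1)/2$.

Exact weights give 0-1 loss $\epsilon=\frac12$ and $\gamma=0$. Moreover, $|Q_t(s,a)-V_t(s)|\le\frac12$. The averaged reading would bound the gap by $T/4$, which is false for $T\ge3$.

Condition (2) holds with $u=1$. Theorem 2 therefore gives $T/2$, which is within $\frac12$ of the true gap.
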